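\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}[1][Remark]{\begin{trivlist}\item[\hskip\labelsep{\bfseries#1}]}{\end{trivlist}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\dmin}{d_{\min}}

\begin{document}

\title{Limits of Symbol-Interval Mapping for the Hamming Distance Spectrum of Overlapped Arithmetic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{Hamming Distance Spectrum} (HDS) of overlapped arithmetic codes is heavier at small distances than that of random codes, and Fang asked whether a more flexible symbol-interval mapping can repair it. We study how long an initial stretch of the HDS can be made zero. The codes are binary and of fixed length, and the two sub-intervals always cover their parent in a fixed order. Suppose that the overlapping factor depends only on the position and is either $1$ or at most a fixed $\rho\in(0,1)$. Then the supremum of the asymptotic relative minimum distance over all rates $r<1$ is exactly $2/5$. For linear codes the corresponding value is $1/2$. If the sub-intervals may depend on all previous symbols, the supremum is strictly larger than $2/5$ but at most $5/11$. Hence no such mapping attains the Gilbert-Varshamov bound at rates close to $1$. The converse bounds come from Tur\'an's theorem on the circle. The constructions are probabilistic and embed codes over five symbols into signed binary expansions.
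\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} $X^n$ be a block of uniform bits, and let $Y^n$ be a correlated block known only to the decoder. By the Slepian-Wolf theorem \cite{SW}, about $H(X^n|Y^n)$ bits suffice to describe $X^n$ when the pair is memoryless. An encoder of rate $r$ splits the source space into about $2^{nr}$ cosets and sends the index of the coset of $X^n$. Every source block can be recovered from every $Y^n$ within Hamming distance $e$ of it if and only if any two words of one coset are more than $2e$ apart. The distances inside the cosets are therefore a basic measure of the quality of the encoder.

\subsection{Coset Codes for Slepian-Wolf Coding}
The classical encoder sends the syndrome of a linear code \cite{Wyner}. Let $H(\cdot)$ also denote the binary entropy function. By the \textit{Gilbert-Varshamov} (GV) bound, relative distance $H^{-1}(r)$ is achievable at rate $r$. This tends to $1/2$ as $r\to1$, and by the Plotkin bound no encoder of rate $r<1$ exceeds $1/2$ asymptotically \cite{vanLint}.

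Overlapped arithmetic codes \cite{GMO} form their cosets by letting the sub-intervals of an arithmetic encoder overlap. Their \textit{Hamming Distance Spectrum} (HDS) $\psi(d;n)$ was introduced in \cite{Fang16a}. In \cite{Fang16b}, the first terms of the HDS were reduced by a \textit{tail}, i.e., by encoding the last symbols without overlap. For a constant overlapping factor and no tail, Fang \cite{Fang23} studied four approximations of the HDS and related it to the coset cardinality spectrum. The monograph \cite{Fang25} surveys this work.

An older subject with a similar name concerns \textit{AN codes}, which correct errors in adders \cite[Ch.~10]{vanLint}, \cite{Kab}. Their distance is the number of nonzero digits in a shortest signed binary expansion. The average weight of a cyclic AN code of length $n$ with many codewords is about $n/3$, and Mandelbaum's codes \cite{Mandelbaum} have minimum distance about $n/3$. We shall see that the same metric governs overlapped arithmetic codes, but with a different constant.

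\subsection{Motivations of This Paper}
The conclusion of \cite{Fang23} observes that overlapped arithmetic codes have a worse HDS than random codes, since $\psi(d;n)$ does not tend to $0$ for small $d$. Its first open problem is to improve the HDS by a more flexible symbol-interval mapping. The HDS analyses cited above treat a single overlapping factor, with or without a tail, and leave the following questions open.
\begin{itemize}
\item Up to which distance can the HDS be made zero?
\item Can some mapping match the minimum distance of random linear codes?
\item Does it help to let the mapping depend on the previous symbols, and not only on the position?
\end{itemize}

\subsection{Contributions of This Paper}
We keep three conventions of \cite{Fang23}: the bitstream has fixed length, there is no forbidden interval, and symbol $0$ takes the left sub-interval. A standard hashing argument shows that the HDS can be brought below the binomial spectrum of random codes up to a polynomial factor (Proposition~\ref{prop:binomial}). Our results concern its exact zeros, i.e., the minimum distance $\dmin$. For a fixed rate $r<1$ and a fixed $\rho\in(0,1)$, they are as follows.
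\begin{itemize}
\item Every mapping, even one whose sub-intervals depend on the whole past, has $\dmin\le\frac5{11}nr+O(\log n)$ (Theorem~\ref{thm:all}). Thus the GV bound is out of reach for $r>H(5/11)\approx0.994$.
\item If the overlapping factors depend only on the position and lie in $[0,\rho]\cup\{1\}$, then $\dmin\le\frac25nr+O(\log n)$ (Theorem~\ref{thm:pos}). This covers the codes of \cite{Fang16a,Fang16b,Fang23}.
\item The constant $2/5$ is optimal. For every $\varepsilon>0$, the same class contains codes with $\dmin\ge(\frac25-\varepsilon)n$ whose rate is bounded away from $1$ (Theorem~\ref{thm:construct}). This is the main construction of the paper.
\item Dependence on the previous symbols strictly helps: at some rate below $1$ it gives a relative distance above $2/5$ (Theorem~\ref{thm:adaptive}).
\end{itemize}
The two constructions are existence results for rates close to $1$, and we give no efficient decoder for them.

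Sect.~\ref{sec:model} defines the mappings, and Sect.~\ref{sec:weight} collects the tools on signed binary expansions. Sect.~\ref{sec:converse} proves both converse bounds. Sect.~\ref{sec:construct} and Sect.~\ref{sec:adaptive} give the constructions, and Sect.~\ref{sec:conclusion} lists what remains open. Three probabilistic lemmas are proved in the appendices.

\section{Overview on Symbol-Interval Mappings}\label{sec:model}
Let $\B\triangleq\{0,1\}$ and $[a:b]\triangleq\{a,\dots,b\}$, and let $\log$ denote the base-$2$ logarithm. For a vector $c$, let $|c|$ be the number of its nonzero entries. For $z\in\Z^t$, put $\bin(z)\triangleq\sum_{i=1}^tz_i2^{t-i}$. All intervals are scaled so that the final ones have unit length.

\begin{definition}[Symbol-Interval Mapping]\label{def:map}
A mapping of length $n$ and rate $r$ assigns an interval $\I(x^i)$, closed on the left and open on the right, to every $x^i\in\B^i$, $0\le i\le n$, such that
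\begin{itemize}
\item $\I(\emptyset)=[0,2^{nr})$, and every $\I(x^n)$ has length $1$;
\item $\I(x^i)=\I(x^i0)\cup\I(x^i1)$ for $i<n$; and
\item $\I(x^i0)$ has the same left end as $\I(x^i)$, and $\I(x^i1)$ has the same right end.
\end{itemize}
The bitstream of $x^n$ is the unique integer $m(x^n)\in\I(x^n)$, written with $\lceil nr\rceil$ bits. The cosets are the level sets of $m$. The class of all mappings is denoted by $\mathcal A$.
\end{definition}

\begin{definition}[Position-Dependent Mapping]
A mapping is position-dependent if there are overlapping factors $r_1,\dots,r_n\in[0,1]$ such that step $i$ always multiplies the interval length by $2^{-r_i}$. Position $i$ is overlapped if $r_i<1$. For $\rho\in(0,1)$, the class $\Pc_\rho$ consists of the position-dependent mappings with all $r_i\in[0,\rho]\cup\{1\}$.
\end{definition}

For a position-dependent mapping, $nr=\sum_ir_i$. Let $L_i$ be the interval length after step $i$, and define the \textit{weights} $w_i\triangleq L_{i-1}-L_i$. Then
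\begin{align}\label{eq:weights}
m(x^n)=\Big\lceil\sum_{i=1}^nx_iw_i\Big\rceil,\qquad w_i=(2^{r_i}-1)L_i,\qquad L_i=1+\sum_{j>i}w_j.
\end{align}
Conversely, any weights with $0\le w_i\le1+\sum_{j>i}w_j$ define a position-dependent mapping with $2^{nr}=L_0$. A tail of length $t$ has the weights $2^{t-1},\dots,2,1$. We call the symbols before the tail the \textit{head}. Throughout, $\gamma\triangleq2^\rho-1$, so that $r_i\le\rho$ is equivalent to $w_i\le\gamma L_i$.

\begin{definition}[HDS and Distance Threshold]
The HDS of a mapping is
\begin{align*}
\psi(d;n)\triangleq2^{-n}\,\#\{(x^n,y^n):m(x^n)=m(y^n),\ |x^n\oplus y^n|=d\},
\end{align*}
and $\dmin$ is the least $d\ge1$ with $\psi(d;n)>0$. For a class $\mathcal F$ and $r<1$, let $\delta_{\mathcal F}(r)$ be the upper limit, as $n\to\infty$, of the largest $\dmin/n$ among the mappings in $\mathcal F$ of length $n$ and rate at most $r$. The distance threshold of $\mathcal F$ is $\delta^*(\mathcal F)\triangleq\sup_{r<1}\delta_{\mathcal F}(r)$.
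\end{definition}

If $\psi(d;n)$ is only required to be small, then subset-sum hashing \cite{IN} already suffices.

\begin{proposition}[A Nearly Binomial HDS]\label{prop:binomial}
Let $\rho,r\in(0,1)$. For all large $n$, some mapping in $\Pc_\rho$ of rate at most $r$ satisfies $\psi(d;n)\le(2n^2/\gamma)\binom nd2^{-nr}$ for every $d\in[1:n]$.
\end{proposition}
\begin{proof}
Take a tail of length $t=\lfloor nr-\log n\rfloor$, and draw the head weights independently and uniformly from $[0:\lfloor\gamma2^t\rfloor]$. The mapping is in $\Pc_\rho$, and $L_0\le n2^t\le2^{nr}$. Two distinct words with the same head lie in different cosets. Two words with different heads share a coset with probability at most $2^{-t}/\gamma$. So the mean of $\sum_{d=1}^n\psi(d;n)/\binom nd$ is at most $n2^{-t}/\gamma\le2n^22^{-nr}/\gamma$, and some choice of weights does not exceed the mean.
\end{proof}

For this mapping, $\psi(d;n)$ is exponentially small for all $1\le d\le\delta n$ when $\delta<H^{-1}(r)$, which confirms the guess in \cite{Fang23}. For a linear code, $\psi(d;n)$ is an integer, so the same estimate would give the GV bound. For overlapped arithmetic codes this last step fails, for the reason developed next.

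\section{Arithmetic Weight}\label{sec:weight}
\begin{definition}[Arithmetic Weight]
For $Z\in\Z$, let $\nu(Z)$ be the least number of terms $\pm2^i$, $i\ge0$, that sum to $Z$. With $\|\theta\|$ denoting the distance from $\theta$ to the nearest integer, put
\begin{align*}
\nu_k(Z)\triangleq\#\{i\in[1:k]:\|Z/2^i\|>1/3\}.
\end{align*}
\end{definition}

Clearly $\nu(Z\pm Z')\le\nu(Z)+\nu(Z')$ and $\nu(2^iZ)\le\nu(Z)\le|Z|$. Also, $\nu_k(Z)$ depends only on $Z\bmod2^k$. We use the following theorem of Reitwiesner \cite{Reitwiesner}, \cite[Ch.~10]{vanLint}. Every integer $Z$ has a unique binary expansion with digits in $\{0,\pm1\}$ and no two adjacent nonzero digits, and this \textit{Non-Adjacent Form} (NAF) has exactly $\nu(Z)$ nonzero digits. The next lemma is also classical.

\begin{lemma}[Middle-Third Formula]\label{lem:third}
We have $\nu(Z)=\#\{i\ge1:\|Z/2^i\|>1/3\}$. If $|Z|\le2^{k-1}$, then $\nu(Z)=\nu_k(Z)$ and the NAF of $Z$ fits into $k$ digits.
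\end{lemma}
\begin{proof}
The number of nonzero NAF digits is determined by $\nu(0)=0$, $\nu(2Z)=\nu(Z)$, and $\nu(4Z\pm1)=1+\nu(Z)$. The stated count clearly obeys the first two rules. For $4Z\pm1$, the index $i=1$ counts and $i=2$ does not. For $i\ge3$, the number $Z/2^{i-2}$ is at distance at least $\frac43\cdot2^{-i}$ from $\pm\frac13+\Z$. So $i$ counts for $4Z\pm1$ exactly when $i-2$ counts for $Z$, and the third rule holds too.

If $|Z|\le2^{k-1}$, no index $i>k$ counts. A NAF whose leading term is $\pm2^j$ has absolute value above $\frac23\cdot2^j$, so $j\le k-1$.
\end{proof}

\subsection{Average Weight of Differences}
The following is Plotkin's averaging argument in the arithmetic metric. Bounds in this metric go back to \cite{Kab}, and we claim no priority for this step.

\begin{lemma}[Two-Fifths Inequality]\label{lem:turan}
For any integers $Z_1,\dots,Z_K$ and any $k\ge1$,
\begin{align*}
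\sum_{a<a'}\nu_k(Z_a-Z_{a'})\le\frac{K^2}2\cdot\frac25(k+1).
\end{align*}
\end{lemma}
\begin{proof}
At most one of $\|\theta\|$ and $\|2\theta\|$ exceeds $1/3$, and neither does if $\|\theta\|\le1/6$. Hence the indices $2j-1$ and $2j$ together contribute at most $1$ to $\nu_k(Z)$, and contribute $0$ unless $\|Z/4^j\|>1/6$.

Fix $j$, and join $a$ to $a'$ when $\|(Z_a-Z_{a'})/4^j\|>1/6$. Among any six points on a circle of length $1$, two are within $1/6$ of each other. So this graph has no clique of size six, and by Tur\'an's theorem it has at most $\frac45\cdot\frac{K^2}2$ edges. It remains to sum over $j\le\lceil k/2\rceil\le(k+1)/2$.
\end{proof}

\subsection{Pentagon Embedding}
The graph above is densest when the points are shared equally among five distant clusters. The regular pentagon $\frac15\Z/\Z$ is such a configuration, and doubling maps it onto itself, so it is extremal at all scales at once. This suggests the following definition.

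\begin{definition}[Pentagon Embedding]
Let $b$ be a positive multiple of $4$, so that $5$ divides $2^b-1$. For $y=(y_0,\dots,y_{N-1})\in\Z^N$, with $y_{-1}=y_N=0$, put
\begin{align*}
\Phi(y)\triangleq\frac{2^b-1}5\sum_{j=0}^{N-1}y_j2^{bj},\qquad V(y)\triangleq\sum_{j=0}^N|y_j-y_{j-1}|.
\end{align*}
Let $|y|_5$ be the number of entries of $y$ that are not divisible by $5$.
\end{definition}

The map $\Phi$ is additive and integer-valued, and $|\Phi(y)|\le\frac152^{bN}\max_j|y_j|$.

\begin{remark}[Example.]
For $b=8$ and $N=1$, the images of $1,2,3,4$ are
\begin{align*}
51&=64-16+4-1,&102&=128-32+8-2,\\
153&=128+32-8+1,&204&=256-64+16-4.
\end{align*}
Each has weight $b/2$. Together with $0$, they form a repetition of the five-word AN code of \cite{Mandelbaum}.
\end{remark}

An encoder adds its weights as integers and cannot reduce them modulo $5$. The next lemma shows that the resulting carries cost little when the variation $V(y)$ is small.

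\begin{lemma}[Weight of an Embedded Vector]\label{lem:embed}
For every $y\in\Z^N$,
\begin{align*}
\nu(\Phi(y))\ge\frac b2|y|_5-4N-\frac{V(y)}5.
\end{align*}
\end{lemma}
\begin{proof}
Let $\bar y\in[0:4]^N$ be $y$ reduced modulo $5$. Fix $j$ with $\bar y_j\ne0$, and let $e\in[5:b]$. In $\Phi(\bar y)$, the terms above $j$ sum to a multiple of $2^{bj+e}$, and the terms below $j$ sum to $u2^{bj}$ with $0\le u<4/5$. Hence
\begin{align*}
\frac{\Phi(\bar y)}{2^{bj+e}}\equiv\frac{\bar y_j2^{b-e}}5+\Big(u-\frac{\bar y_j}5\Big)2^{-e}\pmod1.
\end{align*}
The last term has absolute value below $1/15$. As $e$ increases, $\bar y_j2^{b-e}\bmod5$ alternates between $\{\pm1\}$ and $\{\pm2\}$. In the second case, the distance to the nearest integer exceeds $\frac25-\frac1{15}=\frac13$. This happens for $(b-4)/2$ values of $e$, so Lemma~\ref{lem:third} gives $\nu(\Phi(\bar y))\ge\frac b2|y|_5-2N$.

Now put $q=(y-\bar y)/5\in\Z^N$. Then
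\begin{align*}
\Phi(y)-\Phi(\bar y)=(2^b-1)\sum_{j=0}^{N-1}q_j2^{bj}=\sum_{j=0}^N(q_{j-1}-q_j)2^{bj}.
\end{align*}
The weight of this number is at most $V(q)\le(V(y)+4(N+1))/5\le V(y)/5+2N$. Subadditivity of $\nu$ completes the proof.
\end{proof}

\section{Limits of Symbol-Interval Mapping}\label{sec:converse}
\subsection{Necessity of a Tail}
In \cite{Fang16b}, a tail is a design choice. In fact, every mapping with a large minimum distance must have one.

\begin{lemma}[Forced Tail]\label{lem:tail}
Consider any mapping in $\mathcal A$ with $t\triangleq\dmin-1\ge1$. For a head $p\in\B^{n-t}$, put $F(p)\triangleq m(p0^t)$. Then
\begin{align}\label{eq:tail}
m(pz)=F(p)+\bin(z)\qquad\text{for all }z\in\B^t.
\end{align}
Moreover, any two distinct heads $p,q$ with $|F(p)-F(q)|\le2^{t-1}$ satisfy
\begin{align}\label{eq:pair}
\dmin\le|p\oplus q|+\nu(F(p)-F(q)).
\end{align}
\end{lemma}
\begin{proof}
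Since the sub-intervals cover their parent, every integer in $\I(x^i)$ is the bitstream of some extension of $x^i$. Let $n-t\le i<n$. If $\I(x^i0)$ and $\I(x^i1)$ had a common integer, two distinct words at distance at most $t$ would share a coset. So they have none. By backward induction, $\I(x^i)$ contains exactly $2^{n-i}$ integers. Those of $\I(x^i0)$ form the lower half, because the left ends agree. This gives \eqref{eq:tail}.

By Lemma~\ref{lem:third}, the NAF of $F(q)-F(p)$ fits into $t$ digits. Let $z,z'\in\B^t$ mark its positive and negative digits, respectively. Then $m(pz)=m(qz')$ by \eqref{eq:tail}, which proves \eqref{eq:pair}.
\end{proof}

\begin{lemma}[A Crowded Coset]\label{lem:crowd}
In the setting of Lemma~\ref{lem:tail}, let $n'\le n$. Suppose that $m$ takes at most $2^{n'}/(4n)$ values on the words that vanish outside the last $n'$ positions. Then $t<n'$. Let $\mathcal W$ be the set of such words with $x_{n-t+1}=0$. Every subset of $\mathcal W$ of size at least $|\mathcal W|/2$ contains $n$ words whose heads $p_1,\dots,p_n$ are distinct and satisfy
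\begin{align}\label{eq:crowd}
|F(p_a)-F(p_{a'})|<2^{t-1},\qquad\sum_{a<a'}\nu(F(p_a)-F(p_{a'}))\le\frac{n^2}2\cdot\frac25(t+1).
\end{align}
\end{lemma}
\begin{proof}
Two words that vanish outside the last $n'$ positions share a coset, so $t<\dmin\le n'$. The subset has at least $2^{n'-2}$ words, so $n$ of them, say $p_az_a$, lie in one coset. By \eqref{eq:tail}, their heads are distinct and $F(p_a)-F(p_{a'})=\bin(z_{a'})-\bin(z_a)$. Each $z_a$ begins with $0$, which gives the first inequality. The second follows from Lemmas~\ref{lem:third} and~\ref{lem:turan}.
\end{proof}

\subsection{Arbitrary Mappings}
\begin{theorem}[Converse for Arbitrary Mappings]\label{thm:all}
Every mapping in $\mathcal A$ with $n(1-r)\ge\log n+4$ has $\psi(d;n)>0$ for some $d$ with
\begin{align*}
1\le d\le\frac5{11}(nr+\log n)+4.
\end{align*}
\end{theorem}
\begin{proof}
We may assume $t=\dmin-1\ge1$. Apply Lemma~\ref{lem:crowd} with
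\begin{align*}
n'=\lceil nr\rceil+\lceil\log n\rceil+2<nr+\log n+4\le n.
\end{align*}
The heads $p_1,\dots,p_n$ vary in only $n'-t$ positions, and each position separates at most $n^2/4$ pairs. Summing \eqref{eq:pair} over all pairs gives
\begin{align*}
\binom n2\dmin\le\frac{n^2}2\Big(\frac{n'-t}2+\frac25(t+1)\Big).
\end{align*}
Since $\dmin\le n$, the left side is at least $\frac{n^2}2t$. Hence $11t\le5n'+4$, and the theorem follows.
\end{proof}

\begin{remark}[Role of the Symbol Order.]
The third condition of Definition~\ref{def:map} cannot be dropped. Overlap the first symbols completely, and encode the others without overlap, swapping the two sub-intervals according to parities of the first symbols. The bitstream is then the syndrome of an arbitrary systematic linear code.
\end{remark}

\subsection{Position-Dependent Mappings}
For a position-dependent mapping, the NAF can also be used inside the head, on every run of non-overlapped positions. We only need to keep it within the run.

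\begin{lemma}[Recoding Within a Run]\label{lem:recode}
Let $x,x'\in\B^k$ and $Z=\bin(x)-\bin(x')$. Let $g(x)$ be the length of the longest constant prefix of $x$. There is $c'\in\{0,\pm1\}^k$ with $\bin(c')=Z$ and $|c'|\le g(x)+\nu_k(Z)$.
\end{lemma}
\begin{proof}
Put $c=x-x'$. Let $j$ be the largest index with $c_1=\dots=c_j\ne0$, and let $j=0$ if $c_1=0$. Then $j\le g(x)$. If $j=k$, take $c'=c$.

Otherwise, consider the suffix of $c$ that starts at $j+1$ if $c_{j+1}=0$, and at $j$ if $c_{j+1}=-c_j\ne0$. Let $k'$ be its length and $Z'$ its value. In both cases $|Z'|<2^{k'-1}$ and $Z'\equiv Z\pmod{2^{k'}}$. By Lemma~\ref{lem:third}, we may replace this suffix by the NAF of $Z'$, which has $\nu_{k'}(Z)\le\nu_k(Z)$ nonzero digits.
\end{proof}

\begin{theorem}[Converse for Position-Dependent Mappings]\label{thm:pos}
Let $\rho\in(0,1)$. Every mapping in $\Pc_\rho$ with $n(1-r)\ge\log n+4$ has $\psi(d;n)>0$ for some $d$ with
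\begin{align*}
1\le d\le\frac25nr+\frac{6(\log n+4)}{1-\rho}.
\end{align*}
\end{theorem}
\begin{proof}
Again assume $t=\dmin-1\ge1$. Take the shortest suffix of positions on which $\sum(1-r_i)\ge\log n+3$. Let $n'$ be its length and $s$ its number of overlapped positions. By minimality, its first position is overlapped and the sum is below $\log n+4$. Therefore
\begin{align}\label{eq:suffix}
n'<nr+\log n+4,\qquad s<\frac{\log n+4}{1-\rho}.
\end{align}
Since $1\le L_{n-n'}\le2^{n'}/(8n)$, the interval $\I(0^{n-n'})$ contains at most $2^{n'}/(4n)$ integers. So Lemma~\ref{lem:crowd} applies.

The suffix contains $n'-t$ head positions. The non-overlapped ones among them form maximal runs $R$, each preceded by an overlapped position of the suffix. Thus there are at most $s$ runs, and their lengths $k_R$ satisfy $\sum_R(k_R+1)\le n'-t$. By \eqref{eq:weights}, the weights on a run are proportional to $2^{k_R-1},\dots,2,1$.

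For a uniform $x\in\mathcal W$, the restriction $x_R$ has $\mathbb E[g(x_R)]<2$. By Markov's inequality, at least half of $\mathcal W$ satisfies $\sum_Rg(x_R)\le4s$. Take the heads $p_1,\dots,p_n$ of Lemma~\ref{lem:crowd} from this subset, and let $Z_{a,R}$ be the binary value of $p_a$ on $R$.

Fix $a<a'$, and recode $p_a-p_{a'}$ on every run by Lemma~\ref{lem:recode}. The result $c'$ has the same weighted sum as $p_a-p_{a'}$. It is nonzero, because recoding preserves both the entries outside the runs and the value of each run. Write $c'=p-q$, where the heads $p$ and $q$ mark its positive and negative entries. Then
\begin{align*}
|p\oplus q|\le5s+\sum_R\nu_{k_R}(Z_{a,R}-Z_{a',R}).
\end{align*}
By \eqref{eq:weights}, the integers $F(p)-F(q)$ and $F(p_a)-F(p_{a'})$ are both at distance less than $1$ from $\sum_ic'_iw_i$, so they differ by at most $1$. In particular $|F(p)-F(q)|\le2^{t-1}$, and \eqref{eq:pair} gives
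\begin{align*}
\dmin\le5s+1+\sum_R\nu_{k_R}(Z_{a,R}-Z_{a',R})+\nu(F(p_a)-F(p_{a'})).
\end{align*}
Sum this over all pairs, using Lemma~\ref{lem:turan} on each run and \eqref{eq:crowd} on the last term. Dividing by $n^2/2$ yields $t\le5s+1+\frac25(n'+1)$. Hence $\dmin\le\frac25n'+5s+\frac{12}5$, and \eqref{eq:suffix} completes the proof.
\end{proof}

\begin{corollary}[Gap to the GV Bound]
For $r<1$, we have $\delta_{\mathcal A}(r)\le\frac5{11}r$ and $\delta_{\Pc_\rho}(r)\le\frac25r$. These are strictly below the GV distance $H^{-1}(r)$ for $r>H(5/11)\approx0.994$ and for $r>H(2/5)\approx0.971$, respectively.
\end{corollary}

\section{Position-Dependent Mappings Approaching $2/5$}\label{sec:construct}
We concatenate \cite{Forney} an outer code modulo $5$, of relative distance nearly $4/5$, with the pentagon embedding, which gives each nonzero symbol relative weight nearly $1/2$. The difficulty is that the outer code must be computed over the integers. A random dense generator matrix produces entries of order $\sqrt n$. Their carries force $b$ to grow with $n$, and then the rate tends to $1$.

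We avoid this in two steps. The high-order digits of the head weights exclude every difference that is sparse relative to its span. The low-order digits then encode the remaining differences by step functions whose total variation is $O(N)$. The first step is the random-coding argument for tree codes \cite{Schulman}. The second treats each scale by its own sparse checks, an idea used for encoding circuits in \cite{Gal}.

\subsection{Two Ingredients}
In this section the $k$ head positions are numbered backwards, so that $l=1$ is next to the tail. For a nonzero $c\in\{0,\pm1\}^k$, the \textit{span} $h(c)$ is the largest $l$ with $c_l\ne0$. Put
\begin{align*}
\beta\triangleq1+\gamma/4,\qquad\Lambda_l\triangleq\lceil\gamma\beta^{l-1}k/4\rceil.
\end{align*}

\begin{lemma}[High-Order Digits]\label{lem:high}
There is $\mu\in(0,1/2)$, depending only on $\rho$, with the following property. For every $k$, there are integers $a_l\in[\Lambda_l:2\Lambda_l-1]$, $l\in[1:k]$, such that every nonzero $c\in\{0,\pm1\}^k$ with $|\sum_lc_la_l|\le2k$ has $|c|\ge\mu h(c)$.
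\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:high}.
\end{proof}

\begin{lemma}[Low-Order Digits]\label{lem:low}
Let $\mu,\eta\in(0,1/2)$ and $D=\lceil(2/\mu)\ln(1/\eta)\rceil$, and let $M$ be the power of two in $[2/\eta^2,4/\eta^2)$. For every $k=2^S$ and $N=Mk$, there are vectors $G_1,\dots,G_k\in[0:4D(S+1)]^N$ such that $y(c)\triangleq\sum_lc_lG_l$ satisfies, for $c\in\{0,\pm1\}^k$,
\begin{itemize}
\item $V(y(c))\le16DN$; and
\item $|y(c)|_5\ge(\frac45-2\eta)N$ whenever $c\ne0$ and $|c|\ge\mu h(c)$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:low}.
\end{proof}

\subsection{Construction}
\begin{theorem}[Achievability of $2/5$]\label{thm:construct}
For every $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. For every $\varepsilon\in(0,2/5)$ and all large $n$, some mapping in $\Pc_\rho$ with positive integer weights has
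\begin{align*}
r\le1-\frac{c_\rho\varepsilon^3}{\log(1/\varepsilon)}\qquad\text{and}\qquad\psi(d;n)=0\quad\text{for }1\le d<\Big(\frac25-\varepsilon\Big)n.
\end{align*}
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon/2$, and take $\mu$, $D$, and $M$ from the two lemmas. Let $k=2^S$ be the largest power of two with
\begin{align}\label{eq:N}
N=Mk\le\frac{\eta n}{8+4D}.
\end{align}
Let $b$ be the largest multiple of $4$ with $(b+2)N\le n$. Then $b\ge4$ and $bN>n-6N$. Use a tail of length $t=n-k$, and put $T=2^t$ and $U=T/k$. The head weights are
\begin{align*}
w_l=Ua_l+\Phi(G_l),\qquad l\in[1:k].
\end{align*}
Since $k+S\le N$, the number $U$ is a power of two with $U\ge2^{bN+N}$. So $0\le\Phi(G_l)\le D(S+1)2^{bN}<U$ for large $n$.

\textbf{Overlapping factors and rate.} For large $n$ we have $\gamma k\ge4$, and hence $\Lambda_l\le\gamma\beta^{l-1}k/2$. From $U\Lambda_l\le w_l<2U\Lambda_l$ we get
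\begin{align*}
(\beta-1)\beta^{l-1}T\le w_l\le\gamma\beta^{l-1}T.
\end{align*}
By the lower bound, the interval length after head position $l$ is $T+\sum_{l'<l}w_{l'}\ge\beta^{l-1}T$. By the upper bound, the factor of this position is then at most $\rho$. So the mapping is in $\Pc_\rho$. Also $2^{nr}=T+\sum_lw_l\le4\beta^kT$. Since $\beta<5/4$, for large $n$,
\begin{align*}
n(1-r)\ge k(1-\log\beta)-2\ge\frac k2\ge\frac{\eta n}{4M(8+4D)}.
\end{align*}
The values of $M$ and $D$ give the stated rate.

\textbf{Minimum distance.} Take two distinct words of one coset. The weights are integers, so the two weighted sums are equal. The difference $c$ of the two heads is therefore nonzero. The difference of the two tails is a signed binary expansion of $-Z$, where
\begin{align*}
Z=\sum_lc_lw_l=U\sigma+\Phi(y(c)),\qquad\sigma=\sum_lc_la_l.
\end{align*}
In particular, $|Z|<T=kU$, and the two words are at distance at least $\nu(Z)$. As $|\Phi(y(c))|\le\sum_l\Phi(G_l)<kU$, we have $|\sigma|\le2k$. So $|c|\ge\mu h(c)$ by Lemma~\ref{lem:high}, and $\nu(U\sigma)\le S+2\le N$. Lemmas~\ref{lem:embed} and~\ref{lem:low} now give
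\begin{align*}
\nu(Z)&\ge\frac b2\Big(\frac45-2\eta\Big)N-4N-\frac{16}5DN-N\\
&\ge\Big(\frac25-\eta\Big)n-(8+4D)N\ \ge\ \Big(\frac25-\varepsilon\Big)n,
\end{align*}
where the second line uses $bN>n-6N$ and \eqref{eq:N}.
\end{proof}

\begin{corollary}[Exact Threshold]\label{cor:exact}
For every $\rho\in(0,1)$, we have $\delta^*(\Pc_\rho)=2/5$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:pos} with Theorem~\ref{thm:construct}.
\end{proof}

\begin{remark}[Comparison with AN Codes.]
Theorem~\ref{thm:construct} provides $n$ positive integers with sum below $2^{(1-c)n}$, where $c=c(\varepsilon)>0$, such that every nonempty vanishing $\pm1$ combination of them has at least $(\frac25-\varepsilon)n$ terms. The weights $2^i\bmod A$ of a cyclic AN code with many codewords guarantee only about $n/3$ terms.
\end{remark}

\section{Context-Dependent Mappings Exceeding $2/5$}\label{sec:adaptive}
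We now show that $5/11$ cannot be replaced by $2/5$ in Theorem~\ref{thm:all}. Once the mapping may depend on the past, every head can be given its own offset in the tail. Most competing heads are already far apart, and the few close pairs can be favored in the tail at no cost to the others.

\subsection{Heads with Few Close Neighbors}
Let $a_1,\dots,a_{k-\tau}\in[1:2^\tau]$ be followed by $(a_{k-\tau+1},\dots,a_k)=(2^{\tau-1},\dots,1)$. For $p\in\B^k$, put $A(p)\triangleq\sum_ia_ip_i$. Distinct heads $p,q$ are \textit{neighbors} if $|A(p)-A(q)|\le2$. They are \textit{close neighbors} if, in addition, $|p\oplus q|\le0.42k$. A head is determined by its first $k-\tau$ symbols and its value of $A$, so it has at most $5\cdot2^{k-\tau}$ neighbors.

\begin{lemma}[Few Close Neighbors]\label{lem:list}
For all large $k$ and every integer $\tau\in[0.99k,k]$, the $a_i$ can be chosen so that every head has at most $\Delta\triangleq5\cdot2^{125}$ close neighbors.
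\end{lemma}
\begin{proof}
The proof, given in Appendix~\ref{app:list}, is the rank argument of Zyablov and Pinsker \cite{ZP}.
\end{proof}

\subsection{Construction}
\begin{theorem}[Gain from Context]\label{thm:adaptive}
There is $r_0<1$ such that, for all large $n$, some mapping in $\mathcal A$ of rate at most $r_0$ has $\dmin\ge(\frac25+2^{-139})n$. Hence $2/5<\delta^*(\mathcal A)\le5/11$.
\end{theorem}
\begin{proof}
Put $Q=2\Delta$, $\kappa=1/(10Q)$, $\eta=\kappa/1000$, $k=\lfloor\kappa n\rfloor$, $t=n-k$, and $U=2^{t-1}$. Let $N$ be the largest multiple of $Q$ with $N\le\eta n$. Let $b$ be the largest multiple of $4$ with $bN\le t-1$, so that $bN\ge t-5N\ge n/2$. Take the $a_i$ from Lemma~\ref{lem:list} with $\tau=k-\lfloor\eta^2N\rfloor$.

\textbf{Labels.} We give every head $p$ a label $y(p)\in[0:4]^N$. By greedy edge coloring, the pairs of close neighbors split into $Q$ matchings. Assign $N/Q$ coordinates to each matching. In each coordinate, every pair of the assigned matching receives a uniform ordered pair of distinct symbols, and every other head receives a uniform symbol. All these choices are independent.

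Two heads differ in a coordinate with probability $1$ if they are matched to each other there, and with probability $4/5$ otherwise. Thus $|y(p)-y(q)|_5$ has mean $\frac45N+\frac N{5Q}$ for close neighbors, and mean $\frac45N$ for other neighbors. Call a pair of neighbors bad if this quantity falls more than $\eta N$ below its mean. By Hoeffding's inequality, a pair is bad with probability at most $\pi=e^{-2\eta^2N}$.

The event for $\{p,q\}$ shares a random choice only with pairs that contain $p$, $q$, or a close neighbor of one of them. There are at most $\Gamma=10(\Delta+1)2^{\eta^2N}$ such pairs. For large $n$ we have $e\pi(\Gamma+1)\le1$, which is the hypothesis of the symmetric Lov\'asz local lemma \cite{AS}. So some labeling has no bad pair. Fix one.

\textbf{Mapping and rate.} For $p\in\B^k$ and $z\in\B^t$, let
\begin{align*}
m(pz)=UA(p)+\Phi(y(p))+\bin(z),
\end{align*}
and note that $0\le\Phi(y(p))<U$. Let $\I(x^i)$ be the union of $[m(x^n),m(x^n)+1)$ over all extensions $x^n$ of $x^i$. For $i\ge k$, these are the intervals of an ordinary tail. In particular, $\I(p)$ has length $2U$ and contains $[U(A(p)+1),U(A(p)+2))$.

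Now let $i<k$. Since $1\le a_j\le1+\sum_{j'>j}a_{j'}$ for every $j$, the values of $A$ on the heads extending $x^i$ are consecutive integers. So $\I(x^i)$ is an interval. The least value of $A$ is attained only by the all-zero extension, which therefore supplies the left end. Likewise, the all-one extension supplies the right end. After all intervals are translated by $-m(0^n)$, Definition~\ref{def:map} is satisfied. Moreover, $2^{nr}\le U(\sum_ia_i+3)\le k2^{t+\tau}$. Hence $n(1-r)\ge k-\tau-\log k\ge\eta^3n/2$ for large $n$.

\textbf{Minimum distance.} Let $pz$ and $qz'$ be distinct words of one coset. Then $p\ne q$ and $U|A(p)-A(q)|<3U$, so $p$ and $q$ are neighbors. Put $y=y(p)-y(q)$. We have $V(y)\le8N$ and $\nu(U(A(p)-A(q)))\le1$. By Lemma~\ref{lem:embed},
\begin{align*}
|z\oplus z'|\ge\nu(\Phi(y))-1\ge\frac b2|y|_5-7N\ge\frac{bN}2\Big(\frac45-\eta\Big)-7N\ge\frac25t-10\eta n.
\end{align*}
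For close neighbors, this bound improves by $\frac b2\cdot\frac N{5Q}=\kappa bN\ge k/2$. For other neighbors, the heads contribute more than $0.42k$. In both cases the distance is at least
\begin{align*}
\frac25t+0.42k-10\eta n\ge\Big(\frac25+\frac\kappa{100}\Big)n-1.
\end{align*}
Finally, $\kappa/100=10^{-4}2^{-125}>2^{-139}$. The upper bound on $\delta^*(\mathcal A)$ is Theorem~\ref{thm:all}.
\end{proof}

We have not optimized the constant $2^{-139}$, whose only purpose is to separate the two thresholds.

\subsection{Summary on Distance Thresholds}
Table~\ref{tab:summary} collects the results. Half of each threshold is the supremum of the fraction of worst-case errors in the side information that the class can correct at a rate below $1$. This fraction is $1/5$ for $\Pc_\rho$ and at most $5/22$ for $\mathcal A$, compared with $1/4$ for linear codes.

\begin{table}[!ht]
\centering
\caption{Distance Thresholds}\label{tab:summary}
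\begin{tabular}{c||c||c}
\hline
Class & Threshold & cf.\\
\hline\hline
Position-dependent, factors in $[0,\rho]\cup\{1\}$ & exactly $2/5$ & Corollary~\ref{cor:exact}\\
\hline
Position-dependent, unrestricted factors & in $[2/5,\,5/11]$ & Theorems~\ref{thm:all} and~\ref{thm:construct}\\
\hline
All mappings of Definition~\ref{def:map} & in $(2/5,\,5/11]$ & Theorems~\ref{thm:all} and~\ref{thm:adaptive}\\
\hline
Linear codes & exactly $1/2$ & \cite{vanLint}\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
A flexible symbol-interval mapping can bring the HDS of an overlapped arithmetic code below the binomial spectrum up to a polynomial factor. At rates close to $1$, however, no mapping of Definition~\ref{def:map} has the minimum distance of a random linear code. A large distance forces a tail, and in a tail every integer difference can be realized with its fewest signed digits. For the classes $\Pc_\rho$, this gives the exact threshold $2/5$.

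Three problems remain. First, the exact threshold of $\mathcal A$ is unknown. Second, Theorem~\ref{thm:pos} gives $\frac25nr+o(n)$ as long as $(1-\rho)n/\log n\to\infty$, but it does not settle mappings with factors even closer to $1$. Third, the converse bounds do not cover forbidden intervals or variable-length bitstreams. With forbidden intervals, arbitrary integer weights become possible, and we do not know whether they can reach $1/2$.

\appendices
\section{Proof of Lemma~\ref{lem:high}}\label{app:high}
Draw the $a_l$ independently and uniformly from their ranges. Let $c$ have span $h$. Conditioning on all $a_l$ except $a_h$ gives
\begin{align*}
\Pr\Big\{\Big|\sum_lc_la_l\Big|\le2k\Big\}\le\frac{4k+1}{\Lambda_h}\le\frac{20}{\gamma\beta^{h-1}}.
\end{align*}
Take $\mu<1/2$ so small that $2^{H(\mu)+\mu}\le\sqrt\beta$. The number of $c$ with span $h$ and $|c|<\mu h$ is then at most $2^{(H(\mu)+\mu)h}\le\beta^{h/2}$. There is no such $c$ for $h\le1/\mu$, because $|c|\ge1$. So the required property fails with probability at most
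\begin{align*}
\frac{20\beta}\gamma\sum_{h>1/\mu}\beta^{-h/2}.
\end{align*}
This does not depend on $k$, and it is below $1$ for small $\mu$.

\section{Proof of Lemma~\ref{lem:low}}\label{app:low}
Start with all $G_l=0$. For each level $s\in[0:S]$, cut $[0:N-1]$ into $M2^s$ segments of equal length. For every segment $E$ of level $s$, draw $D$ pairs $(l,\xi)$ uniformly from $[1:2^s]\times[0:4]$. For each pair, add $\xi$ to the entries of $G_l$ on $E$. All draws are independent. Every coordinate lies in $S+1$ segments, so the entries of $G_l$ are at most $4D(S+1)$.

We have $y(c)=\sum_E\lambda_E\mathbf 1_E$, where $\lambda_E$ is the sum of $\xi c_l$ over the pairs drawn for $E$. Since $|\lambda_E|\le4D$, each segment contributes at most $8D$ to the variation. There are fewer than $2N$ segments, so $V(y(c))\le16DN$ for every outcome.

Now fix $c\ne0$ with $|c|\ge\mu h(c)$, and let $s$ be the least level with $h(c)\le2^s$. The support of $c$ fills at least a fraction $\mu/2$ of $[1:2^s]$. Condition on the draws at all other levels, and consider a segment $E$ of level $s$. With probability at least $1-(1-\mu/2)^D\ge1-\eta$, one of its indices $l$ has $c_l\ne0$. Given such indices, $\lambda_E$ is uniform modulo $5$. So the fraction of coordinates in $E$ at which $y(c)$ is not divisible by $5$ has mean at least $\frac45-\eta$.

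These $M2^s$ fractions are conditionally independent and lie in $[0,1]$, and their average is $|y(c)|_5/N$. By Hoeffding's inequality,
\begin{align*}
\Pr\big\{|y(c)|_5<(\tfrac45-2\eta)N\big\}\le\exp(-2\eta^2M2^s)\le\exp(-4\cdot2^s).
\end{align*}
At most $3^{2^s}$ vectors $c$ belong to level $s$. The total failure probability is therefore at most $\sum_{s\ge0}(3e^{-4})^{2^s}<1$.

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}
Draw $a_1,\dots,a_{k-\tau}$ independently and uniformly from $[1:2^\tau]$. Write $\tilde p$ for the first $k-\tau$ symbols of a head $p$. Fix $p$ and heads $q_1,\dots,q_{126}$ within distance $0.42k$ of $p$ such that the vectors $\tilde q_j-\tilde p$ are linearly independent over the reals.

Choose $126$ coordinates on which these vectors form an invertible matrix, and condition on the other $a_i$. Each value of the vector $(A(q_j)-A(p))_j$ then arises from at most one choice of the remaining $126$ weights. So all $q_j$ are neighbors of $p$ with probability at most $(5\cdot2^{-\tau})^{126}$. Since $H(0.42)<0.982$, the probability that this happens for some $p,q_1,\dots,q_{126}$ is at most
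\begin{align*}
2^k\big(2^{0.982k}\cdot5\cdot2^{-0.99k}\big)^{126}=5^{126}\,2^{-0.008k},
\end{align*}
which is below $1$ for large $k$.

Fix weights for which it does not happen. For every $p$, the vectors $\tilde q$ of its close neighbors lie in an affine subspace of dimension at most $125$. Such a subspace projects injectively onto at most $125$ coordinates, so it contains at most $2^{125}$ binary vectors. Each of them extends to at most five neighbors of $p$.

\end{document}
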